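\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\tB}{\bm{\mathcal B}}
\newcommand{\tX}{\bm{\mathcal X}}
\newcommand{\tY}{\bm{\mathcal Y}}
\newcommand{\tD}{\bm{\mathcal D}}
\newcommand{\tG}{\bm{\mathcal G}}
\newcommand{\tU}{\bm{\mathcal U}}
\newcommand{\tZ}{\bm{\mathcal Z}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\rk}{{\rm rank}_t}
\newcommand{\KL}{{\rm KL}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Tubal Rank Selection in Robust Tensor Regression:\\ Lower Bounds and a Matching Algorithm\\ for Known Design Covariance}
\author{Claude}
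\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider regression on $d\times d\times d_3$ tensors with $n$ samples, noise level $\sigma$ and a coefficient of tubal rank at most $r$. The error bounds of Song, Liu, Lian and Zhao identify the tubal rank once every nonzero singular tube has norm of order $\sigma\sqrt{rdd_3/n}$. We determine how far this requirement can be lowered. Suppose that the predictors are isotropic and sub-Gaussian, that the noise has an unknown law with conditional mean zero and conditional variance at most $\sigma^2$, and that $d_3\ge3$ and $n\gtrsim rdd_3$. Then the minimax threshold is
\[
\sigma\sqrt{dd_3/n}\;d_3^{-1/(4r)}
\]
up to a factor polynomial in $r$, and up to constants free of $r$ when $d_3\ge r^{20r}$. Thus the rank enters through the exponent. The lower bound matches moments of Schur polynomials. The upper bound is attained in polynomial time by pooling estimated minors over the Fourier slices, and it allows any known well-conditioned covariance. We also show that penalized estimators which return zero exactly when zero is stationary, tuned without the predictors, gain at most a factor $\sqrt{\log d_3}$ over $\sigma\sqrt{dd_3/n}$. If the covariance is unknown, $r\ge2$, $d\ge d_3$ and $n\asymp dd_3$, no method gains more than a constant.
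\end{abstract}

\section{Introduction}\label{Sec1}

Many tensor predictors, such as videos and multichannel recordings, have one mode along which shifts are meaningful. The tensor singular value decomposition (t-SVD) \cite{KM} is designed for such data. It takes a Fourier transform along that mode and decomposes each slice. The $j$-th singular values of all slices form the $j$-th singular tube, and the number of nonzero tubes is the tubal rank.

Song et al.\ \cite{Song} estimate a coefficient of low tubal rank by combining a robust loss with a nonconvex penalty on these singular values. Their simulations report both the estimation error and the selected rank, and better rank selection is one of their arguments for nonconvexity. Their theory concerns the error, which is bounded at the rate $\sigma\sqrt{rdd_3/n}$ in the linear model. Lower bounds of this order are available \cite{CP,Liu}. For the rank they state no theorem, but the error bound implies one: thresholding the tubes of the estimator finds the rank when all true nonzero tubes exceed a multiple of $\sigma\sqrt{rdd_3/n}$.

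Experience with matrices suggests that only the factor $\sqrt r$ can be saved. The noise in one slice has spectral norm of order $\sigma\sqrt{dd_3/n}$, and much smaller singular values cannot be seen in that slice. However, a bound on the tubal rank constrains all $d_3$ slices at once, so weak evidence against it can be accumulated. The difficulty is that each slice has its own unknown singular values and vectors, which may be too weak to estimate or arbitrarily strong. This paper finds the best possible gain from such accumulation.

\subsection{Contributions}
Put $\lambda_n=\sigma\sqrt{dd_3/n}$ and $s_*=\lambda_nd_3^{-1/(4r)}$. All lower bounds below assume $d_3\ge3$ and use Gaussian noise whose variance is known up to a factor two.
\begin{enumerate}[(i)]
\item For standard Gaussian predictors and $n\ge dd_3$, no procedure reliably selects the tubal rank when tubes may be as small as $cr^{-5}s_*$. If $d_3\ge r^{20r}$, the same holds at $cs_*$ with an absolute constant $c$ (Theorem \ref{LB}).

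\item A polynomial-time procedure succeeds at $Cs_*$ for sub-Gaussian predictors with known well-conditioned covariance (Theorem \ref{UB}). The noise may be heteroscedastic and needs only a bounded conditional variance. The signal may be unbounded if $n\gtrsim rdd_3$. Hence the requirement implied by \cite{Song} can be lowered by the factor $\sqrt r\,d_3^{1/(4r)}$, and by no more when $d_3\ge r^{20r}$.

\item For every regression loss and penalty in \cite{Song}, their algorithm started at zero needs tubes of order at least $\min\{\sigma,\lambda_n/\sqrt{\log d_3}\}$. This holds for any tuning that does not use the predictors (Theorem \ref{PEN}).

\item Knowledge of the covariance cannot be dropped in general. Without it, the threshold is at least $c\lambda_n$ when $r\ge2$, $d\ge d_3$ and $n\asymp dd_3$ (Theorem \ref{COV}).
\end{enumerate}

\subsection{Related works}
{\it 1) Low tubal rank models}. Convex regularization was studied by Roy and Michailidis \cite{RM}, factorized gradient descent by Liu et al.\ \cite{Liu}, and inference in tensor completion by Shang et al.\ \cite{Shang}. We know of no earlier minimax result for selecting the tubal rank.

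{\it 2) Rank selection and detection}. Bunea et al.\ \cite{BSW} select the rank of a matrix whose singular values exceed the spectral norm of the noise. Below that level a single large matrix gives tests some power, but not consistency \cite{OMH}. Carpentier and Nickl \cite{CN} found the detection boundary in trace regression, where the rate $\sqrt{d/n}$ appears. For $r=1$ our problem is signal detection, and $s_*$ is the classical rate $\sigma p^{1/4}/\sqrt n$ with $p=d^2d_3$ \cite{ITV}. The new case is $r\ge2$, where both hypotheses are composite. The analogous problem for the sparsity of a vector is treated in \cite{CV}.

{\it 3) Techniques}. Obtaining priors from moment matching and duality goes back to \cite{LNS,CL}. The character expansion in Lemma \ref{ker} is known, see \cite{SW}. Lemma \ref{tr} uses the $\chi^2$ characterization of less noisy channels due to Makur and Polyanskiy \cite{MP}, and the tensorization of that order. Estimated minors are a classical tool for rank constraints \cite{DMO}, and our truncation follows adaptive Huber regression \cite{SZF}. For the signal-to-noise ratio, inference from few samples and the role of a known covariance are studied in \cite{KV,VG}.

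\subsection{Organization and notation}
Section \ref{Sec2} sets up the problem, Section \ref{Sec3} gives the algorithm, and Section \ref{Sec4} gives the lower bounds. Section \ref{Sec5} lists what remains open. All proofs are in the appendix.

The $k$-th frontal slice of the unnormalized discrete Fourier transform of $\tB$ along the third mode is $\wt\tB^{(k)}$, so that $\|\tB\|_F^2=d_3^{-1}\sum_k\|\wt\tB^{(k)}\|_F^2$. The tubal nuclear norm is $\|\tB\|_*=d_3^{-1}\sum_k\|\wt\tB^{(k)}\|_*$, and its dual is $\|\tB\|=\max_k\|\wt\tB^{(k)}\|_{\rm op}$. Singular values are ordered as $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. We identify tensors with their vectorizations, write $1_m$ for a vector of $m$ ones, and pad vectors with zeros when needed. The positive constants $C,c$ may change between occurrences. They depend only on the constant $M$ of Assumption \ref{A1} in upper bounds, and are absolute in lower bounds.

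\section{Model and assumptions}\label{Sec2}
\subsection{Model}
We observe $n$ independent copies $(y_i,\tX_i)$ of a pair satisfying
\[
y=\langle\tX,\tB^0\rangle+\epsilon,\qquad \tX,\tB^0\in\mathbb R^{d\times d\times d_3}.
\]
An integer $1\le r\le d$ is given. A selector $\hat r$ is a function of the data that aims at $\rk(\tB^0)=\max_k{\rm rank}(\wt\tB^{0(k)})$.

\begin{defi}
The norm of the $j$-th singular tube of $\tB$ is $s_j(\tB)=\{d_3^{-1}\sum_k\sigma_j^2(\wt\tB^{(k)})\}^{1/2}$. For $s>0$, let
\[
\Theta_r(s)=\{\tB:\ \rk(\tB)\le r,\ \ s_j(\tB)\ge s\text{ for all }j\le\rk(\tB)\}.
\]
\end{defi}

\begin{rmk}
The signal condition is an average over slices, and the slices may have different ranks. Weyl's inequality gives $|s_j(\wh\tB)-s_j(\tB^0)|\le\|\wh\tB-\tB^0\|_F$. This is how Corollary 1 of \cite{Song} yields a selector on $\Theta_r(C\sqrt r\lambda_n)$.
\end{rmk}

\subsection{Assumptions on the data}
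\begin{ass}\label{A1}
The matrix $\mathbf H=\E[\bm x\bm x^{\mathsf T}]$, where $\bm x={\rm vec}(\tX)$, is known. For known constants $M$ and $\sigma$:
\begin{enumerate}[(i)]
\item $\Lambda_{\min}(\mathbf H)\ge1/M$, and $\|\langle\bm x,\bm u\rangle\|_{\psi_2}\le M$ for every unit vector $\bm u$;
\item $\E[\epsilon\mid\tX]=0$ and $\E[\epsilon^2\mid\tX]\le\sigma^2$.
\end{enumerate}
\end{ass}

\begin{ass}\label{A2}
Either $n\ge\gamma_0rdd_3$, where $\gamma_0\ge6$ is a large constant depending on $M$, or $n\ge6r$ and $\|\tB^0\|_F\le\sigma$.
\end{ass}

The noise condition is the one used for Huber regression in \cite{Song}, with two moments. The lower bounds need only a Gaussian submodel.

\begin{defi}
$\mathscr G_r(s)$ is the set of laws for which $\tB^0\in\Theta_r(s)$, $\|\tB^0\|_F\le\sigma$, $\bm x\sim N(0,\mathbf I)$, and $\epsilon$ is an independent centered Gaussian variable with variance in $[\sigma^2/2,\sigma^2]$. These laws satisfy Assumption \ref{A1} with $M=2$.
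\end{defi}

\section{Rank selection by pooled minors}\label{Sec3}
\subsection{Selection algorithm}
Let $\Pi_j$ be the orthogonal projection of $(\mathbb C^d)^{\otimes j}$ onto its antisymmetric subspace. For $d\times d$ matrices, define the symmetric multilinear map
\[
W_j(A_1,\dots,A_j)=\Pi_j(A_1\otimes\cdots\otimes A_j)\Pi_j .
\]
Then $W_j(A,\dots,A)$ is the matrix of $j\times j$ minors of $A$, and
\[
\|W_j(A,\dots,A)\|_F^2=E_j(A):=\sum_{i_1<\dots<i_j}\sigma_{i_1}^2(A)\cdots\sigma_{i_j}^2(A),\qquad E_0(A):=1 .
\]
This quantity vanishes exactly when ${\rm rank}(A)<j$. By multilinearity, $2j$ independent unbiased estimates of $A$ give an unbiased estimate of $E_j(A)$. Its variance grows with the leading $j-1$ singular values, so we weight the slices before adding them. The constants $\gamma_1,\gamma_2,\gamma_3$ below depend only on $M$ and are fixed in Appendix \ref{AppA}.

\begin{alg}\label{Alg}
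Take disjoint subsamples $I_1,I_2,I_3$ of size $n_0=\lfloor n/3\rfloor$.
\begin{enumerate}
\item If $n\ge\gamma_0rdd_3$, let $\tB^{\rm init}$ minimize $\|\tB\|_*$ subject to $\sum_{i\in I_1}(y_i-\langle\tX_i,\tB\rangle)^2\le100n_0\sigma^2$. Otherwise, or if this is infeasible, let $\tB^{\rm init}=0$. Put $\hat\epsilon_i=y_i-\langle\tX_i,\tB^{\rm init}\rangle$ and $\tX_i^\sharp=\mathbf H^{-1}\bm x_i$.

\item Let $\psi$ be truncation at $\pm\upsilon$ with $\upsilon=\sigma\sqrt{n/d}$. Put $\tY^0=\tB^{\rm init}+n_0^{-1}\sum_{i\in I_2}\psi(\hat\epsilon_i)\tX_i^\sharp$.

\item If $d_3<\gamma_1^{2r}$, return the number of $j$ with $s_j(\tY^0)>\gamma_2\lambda_n$.

\item Otherwise, for each $j\le r$, take $2j$ disjoint batches of size $\lfloor n/(6j)\rfloor$ from $I_3$. Let $\tY^l$ be the average of $\tB^{\rm init}+\hat\epsilon_i\tX_i^\sharp$ over batch $l$. With $Y^l_k=\wt\tY^{l(k)}/\lambda_n$ and $w_k=\prod_{i<j}\{1+\sigma_i(Y_k^0)\}^{-2}$, compute
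\[
T_j=\sum_{k=1}^{d_3}w_k\,{\rm Re}\big\langle W_j(Y_k^1,\dots,Y_k^j),\,W_j(Y_k^{j+1},\dots,Y_k^{2j})\big\rangle .
\]
Return the largest $j\le r$ with $T_j>\gamma_3^j\sqrt{d_3}$, or $0$ if there is none.
\end{enumerate}
\end{alg}

\begin{rmk}
By polarization, each inner product in $T_j$ is a linear combination of at most $4^j$ terms $\langle W_j(A,\dots,A),W_j(A',\dots,A')\rangle$. Up to sign, such a term is a coefficient of the characteristic polynomial of $A^{\mathsf H}A'$. Step 4 is reached only when $4^r\le d_3$. The algorithm therefore needs one convex program and polynomially many further operations.
\end{rmk}

\subsection{Selection guarantee}
\begin{thm}\label{UB}
Under Assumptions \ref{A1} and \ref{A2}, suppose that $\tB^0\in\Theta_r(s)$ with
\[
s\ge C\sigma\sqrt{\frac{dd_3}{n}}\;d_3^{-1/(4r)},
\]
where $C$ depends only on $M$. Then Algorithm \ref{Alg} returns $\rk(\tB^0)$ with probability at least $0.9$.
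\end{thm}

The proof also covers the logistic model with flipped labels that is simulated in \cite{Song}.

\begin{coro}\label{LOG}
Let $\bm x\sim N(0,\mathbf I)$, $n\ge6r$, and let $y\in\{0,1\}$ follow the logistic model with coefficient $\tB^0\in\Theta_r(s)$. Suppose that the labels of the two classes are then flipped at random, with probabilities whose sum is at most $1/2$. If $s\ge C(1+\|\tB^0\|_F)\sqrt{dd_3/n}\,d_3^{-1/(4r)}$, then Algorithm \ref{Alg}, run on $y_i-1/2$ with $\sigma=1$ and $\tB^{\rm init}=0$, returns $\rk(\tB^0)$ with probability at least $0.9$.
\end{coro}

\section{General lower bound and specific settings}\label{Sec4}
\subsection{General results}
Our main result applies to all selectors, whatever their computational cost.

\begin{thm}\label{LB}
There is an absolute constant $c>0$ such that, for all $n\ge1$, $1\le r\le d$ and $d_3\ge3$, the condition
\begin{equation}\label{lbcond}
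s\le c\min\big\{\lambda_nd_3^{-1/(4r)},\ \lambda_nr^{-5},\ \sigma r^{-3}\big\}
\end{equation}
implies $\inf_{\hat r}\sup_{\mathscr G_r(s)}\Pp\{\hat r\ne\rk(\tB^0)\}\ge0.45$.
\end{thm}

If $n\ge dd_3$, then $\lambda_n\le\sigma$ and the third term in \eqref{lbcond} is redundant. If $d_3\ge r^{20r}$, the second is redundant. Theorems \ref{UB} and \ref{LB} thus give the following.

\begin{coro}\label{MM}
Fix $M\ge2$, and let $d_3\ge3$ and $n\ge\gamma_0rdd_3$. Let $s_{\rm opt}$ be the infimum of those $s$ for which some selector errs with probability at most $0.1$ whenever $\tB^0\in\Theta_r(s)$ and Assumption \ref{A1} holds with $\mathbf H=\mathbf I$. Then $cr^{-5}s_*\le s_{\rm opt}\le Cs_*$. If moreover $d_3\ge r^{20r}$, then $cs_*\le s_{\rm opt}\le Cs_*$.
\end{coro}

\begin{rmk}
The exponent comes from the degree $2r$ of $E_r$. We construct a mixture of slices of rank below $r$ that imitates a slice with $r$ singular values $\theta\lambda_n$ up to a $\chi^2$ divergence of $(C\theta)^{4r}$. Since there are about $d_3$ independent slices, the threshold is at $d_3\theta^{4r}\approx1$. The gain is only a constant when $d_3=3$, as in the simulations of \cite{Song}. It matters for long tubes.
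\end{rmk}

\begin{rmk}\label{SC}
Fix $r$, and let $d_3\ge3$ and $s\le c\sigma r^{-3}$. The two theorems show that the sample size needed on $\mathscr G_r(s)$ is of order $(\sigma/s)^2\,d\,d_3^{1-1/(2r)}$. For fixed $\sigma/s$ and large $d_3$, this is a vanishing fraction of the $r(2d-r)d_3$ free parameters.
\end{rmk}

\subsection{Penalized estimators}
The regression estimators of \cite{Song} are stationary points of
\begin{equation}\label{obj}
F(\tB)=\frac1n\sum_{i=1}^nl(y_i-\langle\tX_i,\tB\rangle)+\frac1{d_3}\sum_{j,k}\rho_\lambda\big(\sigma_j(\wt\tB^{(k)})\big).
\end{equation}
Here stationarity means that the Fr\'echet subdifferential contains zero. We allow any differentiable loss $l$, and any penalty with $\rho_\lambda(0)=0$ and a finite right derivative $\rho_\lambda'(0+)\ge0$. Both may depend on $y_1,\dots,y_n$, but not on the predictors.

\begin{thm}\label{PEN}
Let $\wh\tB$ be an estimator that equals zero exactly when zero is a stationary point of \eqref{obj}. If $d_3\ge3$ and $s\le c\min\{\sigma,\lambda_n/\sqrt{\log d_3}\}$, then for every $r\ge1$,
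\[
\sup_{\mathscr G_r(s)}\Pp\{\rk(\wh\tB)\ne\rk(\tB^0)\}\ge0.45 .
\]
\end{thm}

\begin{rmk}
The theorem covers the squared, Huber and correntropy losses, combined with the tubal nuclear norm or any of the six nonconvex penalties in \cite{Song}. The condition on $\wh\tB$ holds when the stationary point is unique. It also holds for their algorithm started at zero, which stays there if zero is stationary and otherwise strictly decreases $F$. Tuning by cross-validation is not covered.
\end{rmk}

\subsection{Unknown covariance}
Define $\mathscr U_r(s)$ in the same way as $\mathscr G_r(s)$, except that $\bm x\sim N(0,\mathbf H)$ for an unknown $\mathbf H$ with eigenvalues in $[1/2,2]$.

\begin{thm}\label{COV}
If $2\le r\le d$, $3\le d_3\le d$ and $s\le c\sigma\min\{1,dd_3/n\}$, then
\[
\inf_{\hat r}\sup_{\mathscr U_r(s)}\Pp\{\hat r\ne\rk(\tB^0)\}\ge0.45 .
\]
\end{thm}

\begin{rmk}
The estimators of \cite{Song} do not use $\mathbf H$. Among such methods, the order $\lambda_n$ cannot be improved when $r\ge2$ is fixed, $d\ge d_3$ and $n\asymp dd_3$. For example, let $r=2$, $d\ge d_3$, and let $s/\sigma$ be a small constant. Then order $d\,d_3^{3/4}$ samples suffice if $\mathbf H$ is known, while order $dd_3$ samples are necessary if it is not.
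\end{rmk}

\section{Discussion}\label{Sec5}
With a known covariance and fixed $r$, the tubal rank can be found at signal levels polynomially in $d_3$ below the estimation error, and we have determined the exponent. Several questions remain. Our bounds differ by a factor of at most order $r^5$ when $d_3<r^{20r}$. We have no matching upper bound for Theorem \ref{COV} at general $n$, and no lower bound for the logistic model. The lower bounds use an unknown noise variance; for $r=1$, exact knowledge of it is known to help when $n<d^2d_3$ \cite{ITV}. Finally, Song et al.\ \cite{Song} ask about semi-supervised extensions. Theorems \ref{UB} and \ref{COV} show that knowing the covariance can save a polynomial factor in the number of labels, and it would be useful to know how many unlabeled tensors achieve this.

\appendix
\section{Proofs of Theorem \ref{UB} and Corollary \ref{LOG}}\label{AppA}

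\noindent{\bf Step 1: the initial estimator.}
We claim that $\|\tB^{\rm init}-\tB^0\|_F\le C\sigma$ with probability at least $0.98$. This is immediate if $n<\gamma_0rdd_3$. Otherwise, Markov's inequality shows that $\tB^0$ is feasible with probability at least $0.99$. In that case $\tD=\tB^{\rm init}-\tB^0$ satisfies
\[
\frac1{n_0}\sum_{i\in I_1}\langle\tX_i,\tD\rangle^2\le400\sigma^2,\qquad \|\tD\|_*\le\sqrt{8r}\,\|\tD\|_F .
\]
To see the second inequality, project each slice of $\tD$ on both sides onto the orthogonal complements of the singular spaces of $\tB^0$, and call the result $\tD''$. Then $\tD'=\tD-\tD''$ has tubal rank at most $2r$, and $\|\tB^0+\tD''\|_*=\|\tB^0\|_*+\|\tD''\|_*$. Minimality gives $\|\tD''\|_*\le\|\tD'\|_*\le\sqrt{2r}\|\tD\|_F$.

Let $\mathscr T=\{\tD:\|\tD\|_F=1,\ \|\tD\|_*\le\sqrt{8r}\}$, and let $\tG$ be a standard Gaussian tensor. The variable $\|\wt\tG^{(k)}\|_{\rm op}$ has mean at most $4\sqrt{dd_3}$. Its variance is at most $d_3$ by the Gaussian Poincar\'e inequality. Clipping the singular values of all slices at $4\sqrt{dd_3}$ therefore gives $\tG=\tG'+\tG''$ with $\|\tG'\|\le4\sqrt{dd_3}$ and $\E\|\tG''\|_F^2\le dd_3$. Hence $\E\sup_{\mathscr T}|\langle\tG,\tD\rangle|\le C\sqrt{rdd_3}$. The matrix deviation inequality \cite[Theorem 9.1.1]{Ver}, applied to the isotropic vectors $\mathbf H^{-1/2}\bm x_i$ and the set $\mathbf H^{1/2}\mathscr T$, yields
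\[
\E\sup_{\tD\in\mathscr T}\Big|\Big(\sum_{i\in I_1}\langle\tX_i,\tD\rangle^2\Big)^{1/2}-\sqrt{n_0}\,\|\mathbf H^{1/2}\tD\|_F\Big|\le C\sqrt{rdd_3}.
\]
For large $\gamma_0$ it follows that $n_0^{-1}\sum_{I_1}\langle\tX_i,\tD\rangle^2\ge1/(4M)$ on $\mathscr T$ with probability at least $0.99$. This proves the claim.

Condition on such a $\tB^{\rm init}$. Since $\E[\hat\epsilon^2\mid\tX]\le\sigma^2+\langle\tX,\tB^0-\tB^{\rm init}\rangle^2$, we have, for $\|\tU\|_F\le1$ and $q\ge1$,
\begin{equation}\label{mom}
\E[\hat\epsilon\tX^\sharp]=\tB^0-\tB^{\rm init},\qquad
\E\big[\hat\epsilon^2|\langle\tU,\tX^\sharp\rangle|^q\big]\le\sigma^2(C\sqrt q)^q .
\end{equation}
The remaining steps use only \eqref{mom}.

\medskip\noindent{\bf Step 2: the truncated average.}
Put $A_k=\wt\tB^{0(k)}/\lambda_n$ and $\xi_k=\|Y^0_k-A_k\|_{\rm op}$. We show that
\begin{equation}\label{xi}
\E(1+\xi_k)^{4j}\le C^j\qquad(1\le j\le d).
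\end{equation}
For unit vectors $a,b\in\mathbb C^d$, the functional $\tB\mapsto{\rm Re}(a^{\mathsf H}\wt\tB^{(k)}b)/\sqrt{d_3}$ equals $\langle\tU,\tB\rangle$ for some $\|\tU\|_F\le1$. Let $z=\langle\tU,\tX^\sharp\rangle$. By \eqref{mom},
\[
|\E\{\psi(\hat\epsilon)-\hat\epsilon\}z|\le\frac{\E\hat\epsilon^2|z|}{\upsilon}\le C\sigma\sqrt{\frac dn},\qquad
\E|\psi(\hat\epsilon)z|^q\le C^qq!\,\sigma^2\upsilon^{q-2}\quad(q\ge2).
\]
Bernstein's inequality gives $|\langle\tU,\tY^0-\tB^0\rangle|\le C\sigma\sqrt{d/n}\,(1+u/d)$ with probability at least $1-2e^{-u}$. A union bound over two $1/4$-nets, each of size at most $9^{2d}$, gives $\Pp\{\xi_k>C(1+u/d)\}\le2e^{-u}$. Thus $\|\xi_k\|_{L^q}\le C(1+q/d)$, which implies \eqref{xi}.

By the inequalities of Weyl, Minkowski and Markov, there is $\gamma_2$ such that
\[
\max_j|s_j(\tY^0)-s_j(\tB^0)|\le\lambda_n\Big(d_3^{-1}\sum_k\xi_k^2\Big)^{1/2}\le\gamma_2\lambda_n
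\]
with probability at least $0.99$. If $d_3<\gamma_1^{2r}$, then $s_*>\lambda_n/\sqrt{\gamma_1}$. So $s>2\gamma_2\lambda_n$ when the constant in the theorem is large, and the output is correct. Assume from now on that $d_3\ge\gamma_1^{2r}$.

\medskip\noindent{\bf Step 3: mean and variance of $T_j$.}
Fix $j$ with $\max\{1,\rk(\tB^0)\}\le j\le r$. Define
\[
h_k=\prod_{i<j}\{1+\sigma_i(A_k)\}^2,\qquad g_k=\frac{E_j(A_k)}{h_k},\qquad g=\sum_kg_k,\qquad\omega_k=w_kh_k .
\]
Weyl's inequality gives $\omega_k^{\pm1}\le(1+\xi_k)^{2j}$. Given $\tY^0$, the mean of $T_j$ is $m=\sum_k\omega_kg_k$.

Regard $(Y^l_k)_{k\le d_3}$, for $l\ge1$, as a real vector of length $2d^2d_3$. By \eqref{mom}, its covariance is at most $(v/2)\mathbf I$ with $v=Cj/d$. The statistic $T_j$ is real-linear in each of these $2j$ independent vectors. Its second moment can therefore only increase if one of them is replaced by a vector with the same mean and larger covariance. To bound the variance, we may thus assume that $Y_k^l=A_k+G_k^l$, where all entries of all $G^l_k$ are independent complex Gaussians of variance $v$. In particular, the slices are now independent.

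Consider one slice and drop the index $k$. Let $\Sigma$ be the Hermitian covariance operator of $W_j(Y^1,\dots,Y^j)$. The inner product of two independent copies has variance at most $2\|\Sigma\|_{\rm op}E_j(A)+\|\Sigma\|_F^2$. Expanding $W_j$ into uncorrelated terms gives
\[
\Sigma=\sum_{l=1}^j\binom jlv^l\,\Phi_l\Phi_l^*,\qquad\Phi_l(Z)=\Pi_j(Z\otimes A^{\otimes(j-l)})\Pi_j ,
\]
where $Z$ ranges over operators on $(\mathbb C^d)^{\otimes l}$. Since $\Pi_j=\Pi_j(\Pi_l\otimes\Pi_{j-l})$, we have
\[
\Phi_l(Z)=\Pi_j\{\Pi_lZ\Pi_l\otimes W_{j-l}(A,\dots,A)\}\Pi_j .
\]
So $\Phi_l$ has rank at most $\binom dl^2$ and squared norm at most $E_{j-l}(A)$. It follows that $\|\Phi_l\Phi_l^*\|_F\le\binom dlE_{j-l}(A)$. Now $v^l\binom dl\le(Cj)^l/l!\le e^{Cj}$. Also $E_{j-l}(A)\le2^jh$ for $l\ge1$, because ${\rm rank}(A)\le j$. Hence $\|\Sigma\|_F\le C^jh$. Summing over slices and using \eqref{xi},
\[
{\rm Var}(T_j\mid\tY^0)\le C^j\sum_k\omega_k^2(g_k+1),\qquad\E(T_j-m)^2\le C^j(g+d_3).
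\]
Moreover, $g^2\le m\sum_k\omega_k^{-1}g_k$ by the Cauchy--Schwarz inequality, and $\E\sum_k\omega_k^{-1}g_k\le C^jg$. By Markov's inequality there is $\gamma_3\ge1$ such that, with probability at least $1-2^{-j}/100$,
\begin{equation}\label{conc}
|T_j-m|\le\gamma_3^j\sqrt{g+d_3}\qquad\text{and}\qquad m\ge\gamma_3^{-j}g .
\end{equation}

\medskip\noindent{\bf Step 4: conclusion.}
Set $\gamma_1=36\gamma_3^4$. With probability at least $0.99$, \eqref{conc} holds for all $j$ considered in Step 3. If $j>\rk(\tB^0)$, then $g=m=0$, so $T_j\le\gamma_3^j\sqrt{d_3}$.

Let $j=\rk(\tB^0)\ge1$, $u_k=\sigma_j^2(A_k)$ and $a=\gamma_1d_3^{-1/(2r)}\le1$. The signal condition gives $\sum_ku_k\ge2ad_3$. Since $\sigma_i(A_k)\ge\sqrt{u_k}$ for $i<j$,
\[
g_k\ge4^{-j}\min\{u_k,u_k^j\}\ge4^{-j}a^{j-1}(u_k-a).
\]
Therefore $g\ge(a/4)^jd_3\ge(9\gamma_3^4)^j\sqrt{d_3}$. This implies $\gamma_3^{2j}(\sqrt g+2\sqrt{d_3})\le g/3+2g/9<g$, so \eqref{conc} gives $T_j>\gamma_3^j\sqrt{d_3}$. Theorem \ref{UB} follows.

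For Corollary \ref{LOG}, let $\phi$ be the logistic function and let $p_0,p_1$ be the flip probabilities. Stein's identity gives $\E[(y-1/2)\tX]=\beta\tB^0$, where
\[
\beta=(1-p_0-p_1)\,\E\phi'(\langle\tX,\tB^0\rangle)\ge c/(1+\|\tB^0\|_F).
\]
As $y$ is bounded, \eqref{mom} holds with $\beta\tB^0$ in place of $\tB^0$, and Steps 2--4 apply.\qed

\section{Proof of Theorem \ref{LB}}\label{AppB}

\subsection{From regression to denoising}
The Fourier slices are coupled through the responses, so the likelihood does not factor over them. The first lemma removes this difficulty in every dimension. We use Gaussian hypercontractivity \cite[Chapter 5]{Jan}: if $f=\sum_jf_j$ is a Wiener chaos decomposition, then
\begin{equation}\label{hc}
\|f\|_q^2\le\sum_j(q-1)^j\|f_j\|_2^2\quad(q\ge2),\qquad\|f\|_{4/3}^2\ge\sum_j3^{-j}\|f_j\|_2^2 .
\end{equation}

\begin{lem}\label{tr}
Let $\mu_0,\mu_1$ be priors on $\{b\in\mathbb R^p:\|b\|^2\le1/108\}$. Draw $b\sim\mu_a$, and let $P_a$ be the law of $n$ conditionally independent pairs
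\[
\bm x\sim N(0,\mathbf I),\qquad y=\langle\bm x,b\rangle+N(0,1-\|b\|^2).
\]
Let $D(N)$ be the Kullback--Leibler divergence between the laws of $\sqrt Nb+N(0,\mathbf I)$ under $\mu_1$ and $\mu_0$. Then $\KL(P_1\|P_0)\le D(4320n)+0.001$.
\end{lem}

\begin{proof}
We compare one regression pair with one denoising observation $(\tau,\sqrt\tau b+N(0,\mathbf I))$, where $\tau$ is an independent exponential variable with mean $216$. Write $\chi^2_{\rm reg}$ and $\chi^2_{\rm den}$ for the divergences between the two mixtures in these experiments. Put $m_j=\|\int b^{\otimes j}d(\mu_1-\mu_0)\|$, so that $m_0=0$.

By Mehler's formula, the density of $(y,\bm x)$ with respect to $N(0,\mathbf I_{p+1})$ is
\[
\ell_b=\sum_j\|b\|^jH_j(y)H_j(\langle\bm x,b\rangle/\|b\|),
\]
where the $H_j$ are the orthonormal Hermite polynomials. The component of $\ell_{\mu_1}-\ell_{\mu_0}$ in the chaos of order $2j$ has norm $m_j$, and the odd components vanish. A two-dimensional Gaussian integral gives $\E\ell_b^{-2}=(1-\|b\|^2)^{3/2}(1-9\|b\|^2)^{-1/2}\le2$, so $\E\ell_{\mu_0}^{-2}\le2$ by convexity. Hence \eqref{hc} gives
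\[
\chi^2_{\rm reg}\le\|\ell_{\mu_1}-\ell_{\mu_0}\|_4^2\,\|1/\ell_{\mu_0}\|_2\le2\sum_{j\ge1}9^jm_j^2 .
\]

Given $\tau$, the denoising likelihood ratio is $k_b(z)=\exp(\sqrt\tau\langle b,z\rangle-\tau\|b\|^2/2)$. The $j$-th chaos component of $k_{\mu_1}-k_{\mu_0}$ has squared norm $\tau^jm_j^2/j!$, and $\|k_{\mu_0}\|_2\le e^{\tau/216}$. By H\"older's inequality and \eqref{hc},
\[
\chi^2_{\rm den}\ge\E_\tau\frac{\|k_{\mu_1}-k_{\mu_0}\|_{4/3}^2}{\|k_{\mu_0}\|_2}\ge\sum_{j\ge1}\frac{m_j^2}{3^jj!}\,\E[\tau^je^{-\tau/216}]=\frac12\sum_{j\ge1}36^jm_j^2 .
\]
Thus $\chi^2_{\rm reg}\le\chi^2_{\rm den}$ for every pair of priors on the ball. The identity
\[
\KL(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-a)P+aQ\big)\frac{da}a
\]
gives the same comparison for $\KL$, again for every pair of priors.

Now replace the $n$ regression pairs by denoising observations, one at a time. By the chain rule, the total divergence is that of the other $n-1$ observations plus an expected one-observation divergence, in which the priors are the two posteriors. So no replacement decreases it.

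The $n$ denoising observations have divergence $\E D(216\Gamma_n)$, where $\Gamma_n\sim{\rm Gamma}(n,1)$. The function $D$ is nondecreasing, and $D(N)\le N/54$ by convexity. Finally,
\[
4\,\E[\Gamma_n;\Gamma_n>20n]=4n\,\Pp(\Gamma_{n+1}>20n)\le4n2^{n+1}e^{-10n}<0.001 .\qedhere
\]
\end{proof}

\subsection{One Fourier slice}
Let $S_\kappa$ be the Schur polynomial of a partition $\kappa$. It is homogeneous of degree $|\kappa|$ and has nonnegative coefficients. We use the following standard facts \cite[Chapter I]{Mac}.
\begin{enumerate}[(S1)]
\item $S_\kappa(u)=0$ if $u$ has fewer nonzero entries than $\kappa$ has parts. In $m$ variables, the $S_\kappa$ with at most $m$ parts are characters of inequivalent irreducible representations of $U(m)$.
\item $(\sum_iu_i)^j=\sum_{|\kappa|=j}f^\kappa S_\kappa(u)$ with integers $f^\kappa\ge1$. Hence $\sum_{|\kappa|=j}S_\kappa(u)\le(\sum_iu_i)^j$ for $u\ge0$.
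\item $S_\kappa(1_d)=f^\kappa[d]_\kappa/|\kappa|!$, where $[d]_\kappa=\prod_{(a,b)\in\kappa}(d+b-a)$.
\item If $\kappa$ has exactly $r$ parts, then $S_\kappa(u)=u_1\cdots u_rS_{\kappa-1_r}(u)$ in $r$ variables.
\end{enumerate}
For $u\in\mathbb R_+^d$, let $Q_u$ be the law of $\sqrt d\,U{\rm diag}(\sqrt u)V+G$. Here $U,V$ are independent Haar unitary matrices, and $G$ has independent complex Gaussian entries of variance one. Put $L_u=dQ_u/dQ_0$ and $Q_\pi=\int Q_u\,d\pi(u)$.

\begin{lem}\label{ker}
For every finite signed measure $\varpi$ with compact support in $\mathbb R_+^d$,
\[
\Big\|\int L_u\,d\varpi(u)\Big\|_{L^2(Q_0)}^2\le\sum_\kappa e^{2|\kappa|}\Big(\int S_\kappa\,d\varpi\Big)^2 .
\]
\end{lem}

\begin{proof}
Let $Z={\rm diag}(\sqrt u)\,U\,{\rm diag}(\sqrt{u'})\,V$. Its law is invariant under multiplication by a phase, so
\[
\E_{Q_0}L_uL_{u'}=\E e^{2d\,{\rm Re\,tr}Z}=\sum_j\frac{d^{2j}}{j!^2}\,\E|{\rm tr}Z|^{2j}.
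\]
By (S2), $({\rm tr}Z)^j=\sum_{|\kappa|=j}f^\kappa S_\kappa(Z)$, where $S_\kappa$ is evaluated at the eigenvalues and $\kappa$ has at most $d$ parts. Schur's orthogonality relations, applied to $V$ and then to $U$, show that the $S_\kappa(Z)$ are orthogonal with $\E|S_\kappa(Z)|^2=S_\kappa(u)S_\kappa(u')/S_\kappa(1_d)^2$. By (S3),
\[
\E_{Q_0}L_uL_{u'}=\sum_\kappa\frac{d^{2|\kappa|}}{[d]_\kappa^2}\,S_\kappa(u)S_\kappa(u').
\]
A column of length $l$ contributes at least $d!/(d-l)!\ge(d!)^{l/d}\ge(d/e)^l$ to $[d]_\kappa$. Hence $[d]_\kappa\ge(d/e)^{|\kappa|}$. Integrating against $\varpi\otimes\varpi$ completes the proof.
\end{proof}

\begin{lem}\label{prior}
Let $R=1000r^4$ and $0<t\le(er^2R^2)^{-1}$. There are probability measures $\pi_0$ on $[0,Rt]^{r-1}$ and $\pi_1$ on $[0,Rt]^r$ such that
\[
\pi_1(\{t1_r\})\ge0.995,\qquad\chi^2(Q_{\pi_1}\|Q_{\pi_0})\le3(et)^{2r}.
\]
\end{lem}

\begin{proof}
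Let $\mathscr K$ be the set of partitions with $|\kappa|\le2r$ and at most $r-1$ parts. We first find a signed measure $\nu$ on $[0,Rt]^{r-1}$, of total variation norm at most $0.01$, such that
\begin{equation}\label{match}
\int S_\kappa\,d\nu=S_\kappa(t1_r)-S_\kappa(0)\qquad(\kappa\in\mathscr K).
\end{equation}
For $r=1$ take $\nu=0$. For $r\ge2$, homogeneity allows us to construct $\nu$ with $t=1/R$ and then rescale.

Suppose that $f=\sum_{\mathscr K}c_\kappa S_\kappa$ satisfies $|f|\le1$ on $[0,1]^{r-1}$. Markov's polynomial inequality states that $\|P'\|_\infty\le2m^2\|P\|_\infty$ on $[0,1]$ when $\deg P\le m$. Iterating it gives $|\partial^\alpha f(0)|\le(8r^2)^{|\alpha|}$. So the homogeneous part of $f$ of degree $j$ is bounded by $(8r^3)^j/j!$ on the complex unit torus. By the orthonormality of the characters of $U(r-1)$, the same number bounds $|c_\kappa|$ for $|\kappa|=j$. Using (S2),
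\[
\Big|\sum_{\mathscr K}c_\kappa\{S_\kappa(1_r/R)-S_\kappa(0)\}\Big|\le\sum_{j\ge1}\frac{(8r^4/R)^j}{j!}<0.01 .
\]
The Hahn--Banach and Riesz theorems now provide $\nu$.

Taking $\kappa$ empty in \eqref{match} shows that the positive and negative parts $\nu_\pm$ have a common mass $\eta\le0.005$. Define
\[
\pi_0=\frac{\delta_0+\nu_+}{1+\eta},\qquad\pi_1=\frac{\delta_{t1_r}+\nu_-}{1+\eta},\qquad\varpi=\delta_{t1_r}-\delta_0-\nu .
\]
Then $\pi_1-\pi_0=\varpi/(1+\eta)$. The atom at zero gives $dQ_{\pi_0}/dQ_0\ge1/(1+\eta)$, so $\chi^2(Q_{\pi_1}\|Q_{\pi_0})\le\|\int L_u\,d\varpi\|^2$.

Apply Lemma \ref{ker}. Partitions in $\mathscr K$, and those with more than $r$ parts, contribute nothing. If $\kappa$ has exactly $r$ parts, then $\int S_\kappa\,d\varpi=t^rS_{\kappa-1_r}(t1_r)$. By (S2), these partitions contribute at most
\[
(et)^{2r}\sum_{j\ge0}(ert)^{2j}\le2(et)^{2r}.
\]
All remaining partitions have size $j>2r$, and $\sum_{|\kappa|=j}|\int S_\kappa\,d\varpi|\le2(rRt)^j$. Since $(erRt)^2\le et\le10^{-6}$, they contribute at most $4\sum_{j>2r}(et)^j\le(et)^{2r}$.
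\end{proof}

\subsection{Assembling the tensor}
By scaling, let $\sigma=1$. Put
\[
N=4320n,\qquad K=\lfloor(d_3-1)/2\rfloor\ge d_3/4,\qquad t=4Ns^2/(dd_3).
\]
Condition \eqref{lbcond} gives $t\le17280c^2\min\{d_3^{-1/(2r)},r^{-10}\}$, so Lemma \ref{prior} applies for small $c$.

For $a\in\{0,1\}$, define the prior $\mu_a$ as follows. The first Fourier slice is the fixed matrix $s\sqrt{d_3}\,{\rm diag}(1_{r-1})$. Independently for $k=2,\dots,K+1$, let
\[
\wt\tB^{(k)}=\sqrt{dd_3/N}\;U_k\,{\rm diag}(\sqrt{u_k})\,V_k,\qquad u_k\sim\pi_a,
\]
with independent Haar unitary $U_k,V_k$. Slice $d_3+2-k$ is the complex conjugate of slice $k$. If $d_3$ is even, the remaining slice is zero. The tensor $\tB$ is real, and for small $c$,
\[
\|\tB\|_F^2\le rs^2+4rRs^2\le5000r^5s^2\le1/108 .
\]
Given $\tB$, take the noise variance to be $1-\|\tB\|_F^2$.

Under $\mu_0$, the tubal rank is $r-1$, and the first slice ensures that $\tB\in\Theta_r(s)$. Under $\mu_1$, Markov's inequality shows that with probability at least $0.99$, at least $K/2$ of the $u_k$ equal $t1_r$. On that event the tubal rank is $r$ and $s_r^2(\tB)\ge Kdt/N\ge s^2$.

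Consider $\sqrt N\tB+\tG$ with standard Gaussian $\tG$. Its Fourier slices $2,\dots,K+1$, divided by $\sqrt{d_3}$, are independent with law $Q_{\pi_a}$. The real slices are independent of these and have the same law under both priors. Hence, for small $c$,
\[
D(N)\le3K(et)^{2r}\le3(17280ec^2)^{2r}\le0.001 .
\]
By Lemma \ref{tr} and Pinsker's inequality, $P_0$ and $P_1$ are within total variation distance $0.04$. Every selector therefore satisfies
\[
2\sup_{\mathscr G_r(s)}\Pp\{\hat r\ne\rk(\tB^0)\}\ge P_0(\hat r=r)+P_1(\hat r\ne r)-0.01\ge0.95 .
\]
This proves Theorem \ref{LB}.\qed

\section{Proofs of Theorems \ref{PEN} and \ref{COV}}
Again let $\sigma=1$ and $K=\lfloor(d_3-1)/2\rfloor$. In both proofs the response vector $\bm y$ is $N(0,\mathbf I_n)$ under both hypotheses. We condition on $\bm y$ and assume $\|\bm y\|^2\le100n$, which fails with probability at most $0.01$.

\begin{proof}[Proof of Theorem \ref{PEN}]
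Let $\tB$ have Frobenius norm $s$ and be supported on the slices $2,\dots,K+1$ and their conjugates, all of rank one and equal norm. Then $\tB\in\Theta_r(s)$. We compare $\tB^0=0$ with $\tB^0=\tB$, using the noise variance $1-\|\tB^0\|_F^2$.

Near zero, the penalty equals $\rho_\lambda'(0+)\|\cdot\|_*$ to first order. So zero is stationary exactly when $\|\sum_il'(y_i)\tX_i\|\le n\rho_\lambda'(0+)$. If all $l'(y_i)$ vanish, this holds under both hypotheses. Otherwise it says that $\|\tZ\|$ is at most a threshold determined by $\bm y$, where
\[
\tZ=\frac{\sum_il'(y_i)\tX_i}{\{\sum_il'(y_i)^2\}^{1/2}}\sim N(ab,\mathbf I-bb^{\mathsf T}),\qquad b={\rm vec}(\tB^0),\quad a^2\le\|\bm y\|^2 .
\]
Replacing the covariance by $\mathbf I$ costs at most $Cs^2\le0.01$ in total variation. Under the alternative, the $K$ signal slices of $\tZ/\sqrt{d_3}$ are then independent. Their singular values are distributed as under $Q_u$, with $u=(u_1,0,\dots,0)$ and $u_1\le200ns^2/(dd_3)\le200c^2/\log d_3$.

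Let $q=2+\log K$. Multiplying $u$ by $q-1$ multiplies the $j$-th chaos component of $L_u$ by $(q-1)^{j/2}$. So \eqref{hc} and Lemma \ref{ker} give, for small $c$,
\[
\|L_u-1\|_q\le\|L_{(q-1)u}-1\|_2\le\Big\{\sum_{j\ge1}(equ_1)^{2j}\Big\}^{1/2}\le0.01 .
\]
Let $p_0,p_1$ be the probabilities that one such slice exceeds the threshold under the two hypotheses. H\"older's inequality gives $p_1-p_0\le0.01p_0^{1-1/q}$. By convexity,
\[
(1-p_0)^K-(1-p_1)^K\le0.01K^{1/q}\max\{1,Kp_0\}(1-p_0)^{K-1}\le0.01e .
\]
The real slices are independent of these and have the same law under both hypotheses. Hence $\Pp_{\tB}(\wh\tB=0)\ge\Pp_0(\wh\tB=0)-0.05$, and the two error probabilities sum to at least $0.95$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{COV}]
Let $\eta^2=c_2\min\{1,dK/n\}$ for a small absolute constant $c_2$. For $k\le K$, draw independent uniform orthonormal pairs $(a_{1k},a_{2k})$ and $(b_{1k},b_{2k})$ in $\mathbb R^d$, and put $Z_{ik}=a_{ik}b_{ik}^{\mathsf T}$. Let $f_k=\sqrt{2/d_3}\,(\cos(2\pi kl/d_3))_{l=0}^{d_3-1}$ and $v_i=K^{-1/2}\sum_kZ_{ik}\otimes f_k$. The tensors $v_1,v_2$ are orthonormal and have tubal rank one. The tensor $w=\eta(v_1+\eta v_2)$ has exactly two nonzero tubes, of norms $\eta$ and $\eta^2$.

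Let $y\sim N(0,1)$ and $\bm x\mid y\sim N(yw,\mathbf I+\mathbf P)$. Take $\mathbf P=\eta(v_1v_2^{\mathsf T}+v_2v_1^{\mathsf T})$ under the null, and $\mathbf P=0$ under the alternative. This is a Gaussian linear model with
\[
\mathbf H=\mathbf I+\mathbf P+ww^{\mathsf T},\qquad{\rm Var}(\epsilon)=\frac1{1+w^{\mathsf T}(\mathbf I+\mathbf P)^{-1}w},\qquad\tB^0={\rm Var}(\epsilon)\,(\mathbf I+\mathbf P)^{-1}w .
\]
Under the null, $(\mathbf I+\mathbf P)^{-1}w=\eta v_1$, so the tubal rank is one. Under the alternative it is two. For small $c_2$, all these laws lie in $\mathscr U_r(\eta^2/2)$.

Rotating the sample turns the predictors into one vector $z\sim N(\|\bm y\|w,\mathbf I+\mathbf P)$ and $n-1$ independent vectors from $N(0,\mathbf I+\mathbf P)$. Replace the covariance of $z$ by $\mathbf I$, at a cost of at most $C\eta$ in total variation. Now $z$ has the same law under both hypotheses. A Gaussian integral shows that the divergence of the null mixture from the alternative mixture satisfies
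\[
1+\chi^2=\E\det(\mathbf I-\mathbf P\mathbf P')^{-(n-1)/2},
\]
where the unprimed and primed variables are independent draws from the posterior given $z$.

Put $J_k=\sum_{i,i'}|\langle Z_{ik},Z'_{i'k}\rangle|\le4$ and $\bar J=K^{-1}\sum_kJ_k$. The $J_k$ are independent, since the prior and the noise in $z$ factor over $k$. The matrix $\mathbf P\mathbf P'$ has at most two nonzero eigenvalues, each of modulus at most $\eta^2\min\{1,\bar J^2\}$. Hence
\begin{equation}\label{chi}
1+\chi^2\le\E\exp(2n\eta^2\bar J^2)\le\E\exp(2c_2dK\bar J^2).
\end{equation}

It remains to bound the tail of $J_k$. Write $\E_{\rm ind}$ for expectation under two independent draws from the prior. Then each $\langle Z_{ik},Z'_{i'k}\rangle$ is a product of two variables with $\psi_2$-norm at most $C/\sqrt d$. So $\E_{\rm ind}e^{c_0dJ_k}\le2$ for an absolute $c_0$. The mean of the $k$-th block of $z$ is $A=\|\bm y\|\eta K^{-1/2}(Z_{1k}+\eta Z_{2k})$, and $\langle A,A'\rangle\le100c_2dJ_k\le c_0dJ_k/2$ for small $c_2$.

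Let $\ell_A$ be the likelihood ratio of this block against pure noise, and let $\ell$ be its prior average. The joint law of $(A,A',\text{block})$ has density $\ell_A\ell_{A'}/\ell$ with respect to two prior draws and pure noise. Splitting according to whether $\ell<\delta$ gives
\[
\Pp(dJ_k>u)\le\delta+\delta^{-1}\E_{\rm ind}\big[e^{\langle A,A'\rangle};dJ_k>u\big]\le\delta+2\delta^{-1}e^{-c_0u/2}.
\]
With $\delta=e^{-c_0u/4}$, this is at most $3e^{-c_0u/4}$. Thus $\E e^{c_1dJ_k}\le2$ for $c_1=c_0/16$.

Split according to whether $c_1d\bar J\le2$, and use $\bar J\le4$ and $K\le d$. This gives
\[
\E\exp(c_1dK\bar J^2/8)\le e^{1/(2c_1)}+e^{-K}\E e^{c_1dK\bar J}\le e^{1/(2c_1)}+1 .
\]
By Jensen's inequality, the right side of \eqref{chi} is at most $(e^{1/(2c_1)}+1)^{16c_2/c_1}$, which tends to one as $c_2\to0$. For small $c_2$, the two original mixtures are therefore within total variation distance $0.1$, and the theorem follows.
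\end{proof}

\end{document}
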